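\documentclass[oneside,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Short Proofs for Spectrogram Inversion]{Short Proofs of Recovery Guarantees for Spectrogram Inversion via Phase Products Along Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perlmutter, Merhi, Viswanathan and Iwen proved an aliased Wigner distribution deconvolution formula and deduced noise-robust recovery guarantees for two phase retrieval algorithms. We give short, self-contained proofs of all three results. The new step concerns angular synchronization. Multiplying the measured phases along paths extends a banded matrix to a full matrix that is nearly of rank one. The error bound then follows from the Cauchy--Schwarz inequality, with no Cheeger inequality and no eigenvalue computation. For coded diffraction patterns, this argument also improves the leading error term by a factor of $d/\kappa$, where $d$ is the signal length and $2\kappa-1$ is the number of recovered diagonals.
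\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In ptychography and related forms of imaging, a known mask is moved across a specimen and a detector records only Fourier intensities. Recovering the specimen from these data is a \emph{phase retrieval problem}. This paper simplifies the analysis of two algorithms for this problem due to Perlmutter, Merhi, Viswanathan and Iwen \cite{PMVI}.

Write $[n]_0=\{0,\dots,n-1\}$ and $e(t)=\exp(2\pi\ii t/d)$. Vectors in $\C^d$ are indexed modulo $d$, and a sum with no stated range runs over the residues modulo $d$. The Fourier transform and the ambiguity function of $z\in\C^d$ are
\[
\wh z_k=(F_dz)_k=\sum_j z_je(-jk),\qquad A_z(p,q)=\sum_j z_j\overline{z_{j+p}}\,e(-jq).
\]
Let $K$ and $L$ divide $d$. For a signal $x\in\C^d$, a mask $m\in\C^d$ and arbitrary noise $N\in\mathbb R^{K\times L}$, the data are
\begin{equation}\label{eq:data}
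Y_{k,\ell}=\Big|\sum_n x_n\,m_{n-\ell d/L}\,e(-nkd/K)\Big|^2+N_{k,\ell},\qquad k\in[K]_0,\ \ell\in[L]_0 .
\end{equation}
They do not depend on the global phase of $x$, so we measure errors by $\dist(x,y)=\min_{|c|=1}\|x-cy\|_2$.

Both algorithms first estimate some diagonals of $\wh x\wh x^*$ by a linear method, Wigner distribution deconvolution (WDD), and then compute an eigenvector. The second stage is the hard one to analyze when only a narrow band of diagonals is available. To describe it, call a Hermitian matrix $H\in\C^{d\times d}$ a \emph{phase matrix of width $\kappa$} if $|H_{j,j+p}|=1$ for $|p|<\kappa$ and all its other entries vanish. If $u\in\C^d$ has unimodular entries, put
\[
\eta(H,u)=\Big(\sum_j\sum_{|p|<\kappa}|H_{j,j+p}-u_j\overline{u_{j+p}}|^2\Big)^{1/2}.
\]
A \emph{top eigenvector} is a unit eigenvector for the largest eigenvalue. Let $\sgn w=w/|w|$ for $w\ne0$ and $\sgn0=1$, and apply $\sgn$ to vectors entrywise. Angular synchronization estimates $u$ by $\sgn v$, where $v$ is a top eigenvector of $H$. We record the known bounds for comparison only.

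\begin{thm}[See {\cite[Lemma 2, Corollary 2]{IPSV}} and {\cite[Corollary 3.2]{FKM}}]\label{thm:old}
Let $3\le\kappa\le d/4$, let $H$, $u$ and $v$ be as above, and suppose that $H$ has ones on its diagonal. Then, for an absolute constant $C$,
\[
\dist(u,\sgn v)\le C\min\Big\{\frac d\kappa,\ \sqrt d\,\|v\|_\infty\Big\}\,\frac{d}{\kappa^{3/2}}\,\eta(H,u).
\]
\end{thm}

Both bounds in the minimum use a spectral gap estimate obtained by analyzing the Dirichlet kernel. The first, which is the one used in \cite{PMVI}, also rests on the Cheeger inequality for the connection Laplacian \cite{BSS}. Proposition~\ref{prop:sync} below needs neither tool, replaces $C\min\{\cdots\}$ by $8$, and holds for all $2\le\kappa\le d/2$.

\subsection{Main Results}

Theorems~\ref{thm:two}, \ref{thm:one} and \ref{thm:wdd} have the same numbers as their counterparts in \cite{PMVI}, and so do the algorithms, which are recalled in Section~\ref{sec:rec}. The first guarantee concerns bandlimited signals.

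\begin{thm}[Guarantee for Algorithm 2]\label{thm:two}
Let $x\ne0$, $\supp\wh x\subseteq[\gamma]_0$ and $\supp m\subseteq[\delta]_0$, where $\gamma\le2\delta-1<d$. Suppose that $K=2\delta-1$ and $L=2\gamma-1$ divide $d$, that $\|N\|_F\le\beta\|x\|_2^2$, and that
\[
\mu_2=\min_{|p|<\gamma,\ |q|<\delta}|A_{\wh m}(p,q)|>0 .
\]
Let $\sigma_{\min}(W)$ be the smallest singular value of $W=(e(-jq))_{|q|<\delta,\,j\in[\gamma]_0}$. Then the output $x_e$ of Algorithm~\ref{alg:two} satisfies
\begin{equation}\label{eq:two}
\frac{\dist(x,x_e)}{\|x\|_2}\le\frac{(1+2\sqrt2)\,\beta}{\sigma_{\min}(W)}\,\frac{d^2}{\sqrt{KL}\,\mu_2}.
\end{equation}
For sufficiently small $\|N\|_F$, the $\gamma$ Fourier coefficients that specify $x_e$ can be computed to machine precision in $\mathcal O(KL\log(KL)+\delta^3)$ flops.
\end{thm}

The second guarantee concerns coded diffraction patterns generated by a bandlimited mask.

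\begin{thm}[Guarantee for Algorithm 1]\label{thm:one}
Let $2\le\kappa\le\rho<d/2$, $\supp\wh m\subseteq[\rho]_0$ and $\min|\wh x|=\min_j|\wh x_j|>0$. Suppose that $K=d$, that $L=\rho+\kappa-1$ divides $d$, and that
\[
\mu_1=\min_{|p|<\kappa,\ q\in[d]_0}|A_{\wh m}(p,q)|>0 .
\]
Then the output $x_e$ of Algorithm~\ref{alg:one} satisfies
\begin{equation}\label{eq:one}
\dist(x,x_e)\le16\,\frac{d^{5/2}\,\|\wh x\|_\infty\|N\|_F}{L^{1/2}\mu_1\kappa^{3/2}\min|\wh x|^2}+\frac{d^{3/4}}{L^{1/4}}\sqrt{\frac{\|N\|_F}{\mu_1}} .
\end{equation}
For sufficiently small $\|N\|_F$, the output can be computed to machine precision in $\mathcal O(d\rho\log d+d\kappa^2)$ flops.
\end{thm}

The bound in \cite{PMVI} has $Cd^{7/2}\kappa^{-5/2}$ in place of $16d^{5/2}\kappa^{-3/2}$, and $C'd^{3/2}$ in place of $d^{3/4}$. It therefore follows from \eqref{eq:one}. The gain in the first term comes from Proposition~\ref{prop:sync}. The gain in the second is only bookkeeping, as the corresponding term already appears in \cite[Theorem 1]{IPSV}. Our flop counts imply those stated in \cite{PMVI}.

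\begin{remark}
We follow the conventions of the proofs in \cite{PMVI} where they differ from its displayed statements. The model \eqref{eq:data} is its equation (3.1), subsampled. Algorithm~\ref{alg:one} uses the entrywise phases of the eigenvector. The constant $\mu_1$ is that of \cite[Proposition 1]{PMVI}. The range printed in \cite[Theorem 3]{PMVI}, namely $|p|<\gamma$ and $|q|<\rho$, is a misprint: $\gamma$ is undefined there, and the algorithm divides by $A_{\wh m}(p,q)$ for every $q$.
\end{remark}

\subsection{Related Work}

WDD goes back to Rodenburg and Bates \cite{RB} and Chapman \cite{Chapman}, and the ambiguity function identities behind it are classical \cite{Groch}. The aliased formula, the support conditions that eliminate the aliases, and both algorithms are from \cite{PMVI}. Section~\ref{sec:wdd} condenses that part of their work into one calculation and one lemma. For the nonlinear stage, \cite{PMVI} imports Corollary 2 and Lemma 8 of \cite{IPSV} and Lemma 3 of \cite{IVW}. We use none of these results.

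The eigenvector method for synchronization is due to Singer \cite{Singer}. Iwen, Preskitt, Saab and Viswanathan \cite{IPSV} analyzed it on a band by adapting the approach of Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}. Their factor $d^2\kappa^{-5/2}$ reappears in later guarantees such as \cite[Theorem 1]{PS} and the one quoted in \cite[Theorem 7]{MR}. Preskitt \cite{Preskitt} proved a bound that gives $d\kappa^{-3/2}$ for a different estimator, the solution of a nonconvex least squares problem. The closest work to ours is that of Filbir, Krahmer and Melnyk \cite{FKM}, who treat the eigenvector on general weighted graphs without a Cheeger inequality. Their argument still needs the spectral gap, and it loses the factor $\sqrt d\,\|v\|_\infty$, which they bound in the worst case by $\sqrt d$. That bound does not give the guarantee of \cite{PMVI} when $\kappa\gg\sqrt d$.

Our argument combines two older ideas. Multiplying relative phases along a path underlies the greedy algorithm of \cite{IVW}; here it is used only in the analysis. Comparing quadratic forms by counting how often paths use each step is the method of Diaconis and Stroock \cite{DS} and Diaconis and Saloff-Coste \cite{DSC}. We are not aware of an earlier use of this combination to bound the error of the eigenvector method.

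Section~\ref{sec:prelim} collects elementary facts, and Section~\ref{sec:wdd} treats the linear stage. Section~\ref{sec:rec} proves the error bounds, and Section~\ref{sec:cost} proves the flop counts.

\section{Notation and Preliminary Results}\label{sec:prelim}

We write $\|M\|_F$ for the Frobenius norm, and $M^\dagger=(M^*M)^{-1}M^*$ when $M$ has full column rank. Recall that $\|\wh z\|_2=\sqrt d\,\|z\|_2$, and that replacing $M$ by $(M+M^*)/2$ does not increase its Frobenius distance to any Hermitian matrix. The following two lemmas are verified in the appendix.

\begin{lem}\label{lem:amb}
Let $z\in\C^d$.
\begin{enumerate}
\item $A_{\wh z}(p,q)=d\,e(pq)A_z(q,-p)$.
\item If $\supp z\subseteq[n]_0$ and $A_z(p,q)\ne0$, then $p$ is congruent modulo $d$ to an integer in $(-n,n)$.
\end{enumerate}
\end{lem}

Part (1) of the next lemma is the usual rounding inequality (see, e.g., \cite[(19)]{FKM}). Part (3) is a rank-one residual bound of the kind studied by Davis and Kahan \cite{DK}.

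\begin{lem}\label{lem:el}\leavevmode
\begin{enumerate}
\item If $|a|=|b|=1$ and $t\ge0$, then $|a-b|\le2|a-tb|$.
\item If $a\ge0$ and $t\in\mathbb R$, then $|a-\sqrt t|^2\le|a^2-t|$, where $\sqrt t=\ii\sqrt{|t|}$ for $t<0$.
\item If $z,v\in\C^n$ are unit vectors and $M\in\C^{n\times n}$, then
\[
\tfrac1{\sqrt2}\dist(z,v)\le\|z-(v^*z)v\|_2\le\|v-Mv\|_2+\|M-zz^*\|_F .
\]
\end{enumerate}
\end{lem}

\section{Aliased Wigner Distribution Deconvolution}\label{sec:wdd}

Let $\widetilde Y=F_LY^TF_K^T$ and $\widetilde N=F_LN^TF_K^T$, with rows indexed modulo $L$ and columns modulo $K$.

\begin{thm}\label{thm:wdd}
For all $x,m\in\C^d$, all divisors $K,L$ of $d$, and all $\alpha,\omega$,
\begin{equation}\label{eq:wdd}
\widetilde Y_{\alpha,\omega}=\frac{KL}{d^3}\sum_{\substack{p\equiv-\alpha\ (\mathrm{mod}\ L)\\ q\equiv\omega\ (\mathrm{mod}\ K)}}A_{\wh x}(p,q)A_{\wh m}(-p,q)+\widetilde N_{\alpha,\omega},
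\end{equation}
where $p$ and $q$ are residues modulo $d$. The summand also equals each of
\[
d\,e(-pq)A_{\wh x}(p,q)A_m(q,p),\qquad d\,e(pq)A_x(q,-p)A_{\wh m}(-p,q),\qquad d^2A_x(q,-p)A_m(q,p).
\]
\end{thm}

\begin{proof}
Substituting $x_n=\frac1d\sum_j\wh x_je(jn)$ gives
\[
\sum_nx_nm_{n-t}e(-ns)=\frac1d\sum_j\wh x_j\wh m_{s-j}\,e(-t(s-j)).
\]
Take the squared modulus and apply Fourier inversion in the form $\wh m_{n}\overline{\wh m_{n-p}}=\frac1d\sum_qA_{\wh m}(-p,q)e(nq)$:
\begin{align*}
\Big|\sum_nx_nm_{n-t}e(-ns)\Big|^2
&=\frac1{d^2}\sum_{j,p}\wh x_j\overline{\wh x_{j+p}}\;\wh m_{s-j}\overline{\wh m_{s-j-p}}\;e(-tp)\\
&=\frac1{d^3}\sum_{p,q}A_{\wh x}(p,q)A_{\wh m}(-p,q)\,e(sq-tp).
\end{align*}
To obtain $\widetilde Y_{\alpha,\omega}-\widetilde N_{\alpha,\omega}$, multiply by $e(-s\omega-t\alpha)$ and sum over $s\in\frac dK[K]_0$ and $t\in\frac dL[L]_0$. The exponentials sum to $KL$ if $K\mid q-\omega$ and $L\mid p+\alpha$, and to zero otherwise. This proves \eqref{eq:wdd}. The other three forms follow from Lemma~\ref{lem:amb}(1).
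\end{proof}

\subsection{Solving for the Diagonal Bands}

We treat both algorithms at once, using the following index sets and constants.
\[
\begin{array}{l|cccc}
&\mathcal P&\mathcal Q&\mathcal S&\mu\\ \hline
\text{Theorem~\ref{thm:one}}&\{|p|<\kappa\}&[d]_0&[d]_0&\mu_1\\
\text{Theorem~\ref{thm:two}}&\{|p|<\gamma\}&\{|q|<\delta\}&[\gamma]_0&\mu_2
\end{array}
\]
For $p\in\mathcal P$, $q\in\mathcal Q$ and $j\in\mathcal S$, define
\begin{equation}\label{eq:B}
X_{j,p}=\wh x_j\overline{\wh x_{j+p}},\qquad W_{q,j}=e(-jq),\qquad V_{q,p}=\frac{d^3}{KL}\,\frac{\widetilde Y_{-p,q}}{A_{\wh m}(-p,q)},\qquad B=W^\dagger V .
\end{equation}
The matrix $W$ has full column rank, being a Vandermonde matrix with $|\mathcal Q|\ge|\mathcal S|$ distinct nodes $e(-q)$.

\begin{lem}\label{lem:lin}
Under the hypotheses of either theorem,
\[
\|B-X\|_F\le\varepsilon:=\frac{d^3\,\|N\|_F}{\sqrt{KL}\,\mu\,\sigma_{\min}(W)} .
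\]
\end{lem}

\begin{proof}
Fix $(p,q)\in\mathcal P\times\mathcal Q$, and let $(p',q')$ index a nonzero term in formula \eqref{eq:wdd} for $\widetilde Y_{-p,q}$. Then $L\mid p-p'$ and $K\mid q-q'$. Lemma~\ref{lem:amb} lets us choose representatives modulo $d$ as follows. In Theorem~\ref{thm:one}, take $|p'|<\rho$, by the support of $\wh m$, and $q'\in[d]_0$. In Theorem~\ref{thm:two}, take $|p'|<\gamma$ and $|q'|<\delta$, by the supports of $\wh x$ and $m$. In both cases $|p-p'|<L$ and $|q-q'|<K$, so $(p',q')=(p,q)$. Since $A_{\wh x}(p,q)=(WX)_{q,p}$, we get
\[
(V-WX)_{q,p}=\frac{d^3}{KL}\,\frac{\widetilde N_{-p,q}}{A_{\wh m}(-p,q)} .
\]
No entry of $\widetilde N$ occurs twice, because $\mathcal P$ and $\mathcal Q$ consist of at most $L$ and $K$ consecutive integers. Now use $\|\widetilde N\|_F=\sqrt{KL}\,\|N\|_F$ and $B-X=W^\dagger(V-WX)$.
\end{proof}

\section{Recovery Guarantees}\label{sec:rec}

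Both error bounds come from Lemma~\ref{lem:el}(3), which asks for a matrix $M$ that is close to $zz^*$ and almost fixes $v$. Algorithm~\ref{alg:two} computes such a matrix. Algorithm~\ref{alg:one} computes only a band, and the next proof supplies the missing entries.

\begin{proposition}\label{prop:sync}
Let $2\le\kappa\le d/2$, let $H$ be a phase matrix of width $\kappa$, and let $v$ be any top eigenvector of $H$. Then every $u\in\C^d$ with unimodular entries satisfies
\[
\dist(u,\sgn v)\le\frac{8d}{\kappa^{3/2}}\,\eta(H,u).
\]
\end{proposition}

\begin{proof}
Write $\eta=\eta(H,u)$. For $|p|<\kappa$, define a unitary map $U_p$ by $(U_pf)_j=H_{j,j+p}f_{j+p}$, and set
\[
E(f)=\sum_{|p|<\kappa}\|f-U_pf\|_2^2=2(2\kappa-1)\|f\|_2^2-2f^*Hf .
\]
Then $E(u)=\eta^2$. As $v$ minimizes $E$ on the unit sphere, $E(v)\le\eta^2/d$.

Let $r=\lceil d/\kappa\rceil$, so that $r(\kappa-1)\ge d/2$ and $r\le3d/(2\kappa)$. Split each integer $h\in(-d/2,d/2]$ into $r$ nearly equal steps:
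\[
h=\sum_{t=0}^{r-1}p(h,t),\qquad p(h,t)=\Big\lfloor\frac{h+t}r\Big\rfloor .
\]
(If $h=ar+b$ with $0\le b<r$, then $b$ steps equal $a+1$ and the others equal $a$.) Each step is the floor or ceiling of $h/r$, so $|p(h,t)|\le\kappa-1$. A given step arises from at most $r$ values of $h$ for each $t$, hence from at most $r^2$ pairs $(h,t)$.

The product $P_h=U_{p(h,0)}\cdots U_{p(h,r-1)}$ has the form $(P_hf)_j=T_{j,j+h}f_{j+h}$. This defines every entry of a $d\times d$ matrix $T$. Since the factors are unitary, telescoping gives $\|f-P_hf\|_2\le\sum_{t=0}^{r-1}\|f-U_{p(h,t)}f\|_2$. By the Cauchy--Schwarz inequality, every $f\in\C^d$ therefore satisfies
\begin{equation}\label{eq:path}
\sum_{j,k}|f_j-T_{j,k}f_k|^2=\sum_h\|f-P_hf\|_2^2\le r\sum_h\sum_{t=0}^{r-1}\|f-U_{p(h,t)}f\|_2^2\le r^3E(f).
\end{equation}

Put $M=T/d$ and $z=u/\sqrt d$. Applying \eqref{eq:path} to $u$ and to $v$ gives
\begin{align*}
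\|M-zz^*\|_F^2&=\frac1{d^2}\sum_{j,k}|u_j-T_{j,k}u_k|^2\le\frac{r^3\eta^2}{d^2},\\
\|v-Mv\|_2^2&=\sum_j\Big|\frac1d\sum_k(v_j-T_{j,k}v_k)\Big|^2\le\frac1d\sum_{j,k}|v_j-T_{j,k}v_k|^2\le\frac{r^3\eta^2}{d^2}.
\end{align*}
With $c=v^*u$, Lemma~\ref{lem:el}(3) yields $\|u-cv\|_2\le2r^{3/2}\eta/\sqrt d$. Finally, $cv_j$ is a nonnegative multiple of $\sgn(c)\sgn(v_j)$, so Lemma~\ref{lem:el}(1) gives
\[
\|u-\sgn(c)\sgn v\|_2\le\frac{4r^{3/2}\eta}{\sqrt d}\le\frac{8d\,\eta}{\kappa^{3/2}} .\qedhere
\]
\end{proof}

\begin{remark}
The factor $d\kappa^{-3/2}$ is optimal. Take $u=(1,\dots,1)^T$ and $H_{j,j+p}=e(-p)$ for $|p|<\kappa$. Then $v_j=e(j)/\sqrt d$ has $E(v)=0$, so $v$ is a top eigenvector. Here $\dist(u,\sgn v)=\sqrt{2d}$, while $\eta^2\le d\sum_{|p|<\kappa}(2\pi p/d)^2\le8\pi^2\kappa^3/(3d)$.
\end{remark}

\begin{alg}[Bandlimited masks \cite{PMVI}]\label{alg:one}
The inputs are $Y$, $m$ and $\rho$, with $\kappa=L-\rho+1$.
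\begin{enumerate}
\item Compute $B=F_d^{-1}V$ from \eqref{eq:B}.
\item Let $D\in\C^{d\times d}$ have $D_{j,j+p}=B_{j,p}$ for $|p|<\kappa$ and zeros elsewhere. Set $G=(D+D^*)/2$.
\item Find a top eigenvector $v$ of the phase matrix given by $H_{j,j+p}=\sgn G_{j,j+p}$ for $|p|<\kappa$.
\end{enumerate}
The output $x_e$ is defined by $(\wh x_e)_j=\sqrt{G_{j,j}}\,\sgn v_j$.
\end{alg}

\begin{proof}[The Proof of Theorem~\ref{thm:one}]
Here $K=d$ and $W=F_d$, so $\varepsilon=d^2\|N\|_F/(\sqrt L\,\mu_1)$. The banded part of $\wh x\wh x^*$ is Hermitian, so Lemma~\ref{lem:lin} gives
\[
\sum_j\sum_{|p|<\kappa}\big|G_{j,j+p}-\wh x_j\overline{\wh x_{j+p}}\big|^2\le\varepsilon^2 .
\]
Let $u=\sgn\wh x$. Apply Lemma~\ref{lem:el}(1) with $a=u_j\overline{u_{j+p}}$, $b=H_{j,j+p}$ and $t=|G_{j,j+p}|/|\wh x_j\wh x_{j+p}|$, and apply Lemma~\ref{lem:el}(2) on the diagonal. This gives
\[
\eta(H,u)\le\frac{2\varepsilon}{\min|\wh x|^2},\qquad
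\sum_j\Big||\wh x_j|-\sqrt{G_{j,j}}\Big|^2\le\sum_j\big||\wh x_j|^2-G_{j,j}\big|\le\sqrt d\,\varepsilon .
\]
For $|c|=1$ we have
\[
\wh x_j-c(\wh x_e)_j=|\wh x_j|\,(u_j-c\sgn v_j)+\big(|\wh x_j|-\sqrt{G_{j,j}}\big)\,c\sgn v_j .
\]
Choosing $c$ to minimize $\|u-c\sgn v\|_2$ and using Proposition~\ref{prop:sync}, we conclude that
\[
\sqrt d\,\dist(x,x_e)=\dist(\wh x,\wh x_e)\le\frac{16\,d\,\|\wh x\|_\infty\,\varepsilon}{\kappa^{3/2}\min|\wh x|^2}+d^{1/4}\sqrt\varepsilon .
\]
This is \eqref{eq:one}. The flop count is proved in Section~\ref{sec:cost}.
\end{proof}

\begin{alg}[Bandlimited signals \cite{PMVI}]\label{alg:two}
The inputs are $Y$, $m$, $\delta$ and $\gamma$.
\begin{enumerate}
\item Compute $B=W^\dagger V$ from \eqref{eq:B}.
\item Let $D_{j,k}=B_{j,k-j}$ for $j,k\in[\gamma]_0$. Set $G=(D+D^*)/2$.
\item Find the largest eigenvalue $\lambda$ of $G$ and a top eigenvector $v$.
\end{enumerate}
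The output $x_e$ is defined by $(\wh x_e)_j=\sqrt{|\lambda|}\,v_j$ for $j\in[\gamma]_0$ and $(\wh x_e)_j=0$ otherwise.
\end{alg}

\begin{proof}[The Proof of Theorem~\ref{thm:two}]
Put
\[
z=\frac{(\wh x_j)_{j\in[\gamma]_0}}{\|\wh x\|_2},\qquad M=\frac G{\|\wh x\|_2^2},\qquad\nu=\frac\lambda{\|\wh x\|_2^2},\qquad\theta=\frac{\beta d^2}{\sqrt{KL}\,\mu_2\,\sigma_{\min}(W)} .
\]
Since $\|N\|_F\le\beta\|\wh x\|_2^2/d$, Lemma~\ref{lem:lin} gives $\|M-zz^*\|_F\le\theta$. The quadratic forms of $M$ and $zz^*$ thus differ by at most $\theta$ on the unit sphere, and so do their maxima $\nu$ and $1$. Hence $\|v-Mv\|_2=|1-\nu|\le\theta$ and $|1-\sqrt{|\nu|}|\le\theta$. By Lemma~\ref{lem:el}(3),
\[
\frac{\dist(x,x_e)}{\|x\|_2}=\dist\big(z,\sqrt{|\nu|}\,v\big)\le\dist(z,v)+\big|1-\sqrt{|\nu|}\big|\le(2\sqrt2+1)\,\theta .
\]
This is \eqref{eq:two}. The flop count is proved next.
\end{proof}

\section{Computational Cost}\label{sec:cost}

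We count arithmetic operations, square roots and evaluations of $e(\cdot)$ at unit cost. Machine precision means a fixed relative tolerance for the output, up to a global phase. The threshold on $\|N\|_F$ may depend on $x$, $m$ and the parameters. We use the standard costs $\mathcal O(n\log n)$ for a Fourier transform of length $n$, and $\mathcal O(nb^2)$ for the Cholesky factorization of an $n\times n$ matrix of bandwidth $b$, after which each solve costs $\mathcal O(nb)$.

\subsection{Algorithm 1}

Since $L<2\rho$, all steps except finding $v$ cost $\mathcal O(d\rho\log d)$. In the notation of the proof of Proposition~\ref{prop:sync}, let $s=d/r^3$ and $\Lambda=(2\kappa-1+s)I-H$. Then $f^*\Lambda f=E(f)/2+s\|f\|_2^2$, so $\Lambda$ is positive definite and $v$ belongs to its smallest eigenvalue.

If $N=0$, then $E(u)=0$ and $T=uu^*$, and \eqref{eq:path} gives $E(f)\ge2s\|f\|_2^2$ for $f\perp u$. Thus $\Lambda u=su$, and all other eigenvalues of $\Lambda$ are at least $2s$. Because $\wh x$ has no zero entry, $H$ is continuous in $N$ at $N=0$. For small $N$, the ratio of the two smallest eigenvalues of $\Lambda$ is therefore at most $2/3$, and $|v_j|\ge1/(2\sqrt d)$ for all $j$.

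After $n$ steps, inverse iteration from a standard basis vector is then within $\mathcal O(\sqrt d\,(2/3)^n)$ of $v$ up to phase. By Lemma~\ref{lem:el}(1), it gives every $\sgn v_j$ to within $\mathcal O(d\,(2/3)^n)$, so $\mathcal O(\log d)$ steps suffice. In the index order $0,d-1,1,d-2,\dots$, the matrix $\Lambda$ has bandwidth less than $2\kappa$. The iteration thus costs $\mathcal O(d\kappa^2+d\kappa\log d)$, which completes the proof of Theorem~\ref{thm:one}.

\subsection{Algorithm 2}

Computing $\widetilde Y$ costs $\mathcal O(KL\log(KL))$. By Lemma~\ref{lem:amb}(1), each of the $KL$ required values of $A_{\wh m}$ is a sum of at most $\delta$ terms. As $\gamma<2\delta$, these values and the matrices $B$ and $G$ cost $\mathcal O(\delta^3)$.

As $N\to0$, the matrix $M=G/\|\wh x\|_2^2$ tends to $zz^*$, and so does $vv^*$. For small $N$, every eigenvalue of $G$ other than $\lambda$ therefore has modulus at most $\lambda/2$, and an index $j$ maximizing $G_{j,j}$ has $|v_j|\ge1/(2\sqrt\gamma)$. Power iteration from the $j$th basis vector finds $v$ and $\lambda$ in $\mathcal O(\log(2\gamma))$ steps, each of cost $\mathcal O(\gamma^2)$. This completes the proof of Theorem~\ref{thm:two}.

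An absolute tolerance requires $\mathcal O(\log(2+\|\wh x\|_\infty))$ further steps, which matches the extra term $\gamma^2\log\|\wh x\|_\infty$ in the count of \cite{PMVI}. Listing all $d$ entries of $x_e$ takes one more Fourier transform. Neither count includes it, since neither involves $d$.

\section{Future Work}

The proof of Proposition~\ref{prop:sync} uses the band structure only to produce short paths that share the steps evenly. It would be interesting to see what other path systems give for the large-shift graphs of \cite{PS} and the weighted graphs of \cite{FKM}. In the weighted case, paths that avoid small entries of $\wh x$ might weaken the dependence on $\min|\wh x|$.

\section*{Appendix}

\begin{proof}[The Proof of Lemma~\ref{lem:amb}]
For (1), expand both Fourier transforms:
\[
A_{\wh z}(p,q)=\sum_{n,k}z_n\overline{z_k}\,e(kp)\sum_je\big(j(k-n-q)\big)=d\,e(pq)\sum_nz_n\overline{z_{n+q}}\,e(np).
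\]
For (2), a nonzero product $z_j\overline{z_{j+p}}$ requires both $j$ and $j+p$ to lie in $[n]_0$ modulo $d$.
\end{proof}

\begin{proof}[The Proof of Lemma~\ref{lem:el}]
For (1), we have $|tb-b|=\big||tb|-|a|\big|\le|a-tb|$, and the triangle inequality finishes the proof.

For (2), if $t\ge0$, then $|a-\sqrt t|^2\le|a-\sqrt t|\,(a+\sqrt t)=|a^2-t|$. If $t<0$, both sides equal $a^2+|t|$.

For (3), let $c=|v^*z|\le1$. Then
\[
\tfrac12\dist(z,v)^2=1-c\le1-c^2=\|z-(v^*z)v\|_2^2=\|v-zz^*v\|_2^2,
\]
and $v-zz^*v=(v-Mv)+(M-zz^*)v$.
\end{proof}

\end{document}
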